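\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Hawkes processes with unobserved heterogeneity]{Efficiency of the Kiefer--Wolfowitz estimator and a sparsity test for Hawkes processes with unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe many short trajectories of a marked multivariate Hawkes process. Each has its own unobserved activity level, drawn from an arbitrary law on a compact interval. Such heterogeneity mimics excitation. The classical remedy is to maximise the likelihood over all mixing laws, but the existing distribution theory for that estimator does not reach this model, which is severely ill-posed and in general has no complete sufficient statistic for the activity level. We show that the estimator of the Hawkes parameters is $\sqrt n$-consistent for every mixing law, and we find its limit law and that of the likelihood ratio for sparsity. When the mixing law has infinite support, the estimator is semiparametrically efficient and the likelihood ratio has the same $\bar\chi^2$ form as in a parametric model. No regularity is required of the mixing law or of the least favourable direction. The proof turns the additivity of Hawkes processes into a decay estimate for the singular values of the mixing operator, valid for every weight.
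\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Lotz \cite{Lotz} tests for the absence of interactions in a multivariate Hawkes process from $n$ independent trajectories on a fixed window $[0,T]$. The trajectories are online auctions in one application and trading sessions in the other. Some items are more popular than others, and some sessions are busier. A natural model for the $i$-th trajectory therefore has intensity
\begin{equation}\label{eq:intensity}
\lambda^i_{k,t}=A_i\,\mu_k(t,\theta)+\sum_{t_j<t}\varphi_{kk_j}(t-t_j,\xi_j,\theta),
\end{equation}
where the sum runs over its past events, with coordinates $k_j$ and marks $\xi_j$. The \emph{frailties} $A_i$ are unobserved and i.i.d.\ with unknown law $G$. An event is evidence that $A_i$ is large, so it predicts further events on every coordinate even when $\varphi=0$. This is the old problem of true and apparent contagion.

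Maximising the sum of the $n$ Hawkes log-likelihoods mistakes this effect for excitation. The method of \cite{Lotz} does not. It adds up the trajectories, and the sum is a Hawkes process in the large baseline regime of Chen \& Hall \cite{ChenHall}, whatever the $A_i$ are. However, its asymptotic information comes from the mean intensity alone. The classical way to use all the data is to maximise the likelihood jointly over $\theta$ and over all laws $G$, as proposed by Kiefer \& Wolfowitz \cite{KW} and Heckman \& Singer \cite{HS}. To test for sparsity we need the distribution of that estimator and of its likelihood ratio.

Those two papers prove consistency, and limit laws have since been obtained under special structure. Van der Vaart \cite{vdV96} proves efficiency in three models where a one-dimensional sufficient statistic for the frailty gives an explicit efficient score. Murphy \& van der Vaart \cite{MvdV01} treat a mixture in which the latent variable is observed on part of the sample. Their general theory of profile likelihood \cite{MvdV00} assumes a least favourable submodel and a no-bias condition. For functionals of $G$, Lambert \& Tierney \cite{LT} study Poisson mixtures, and van de Geer \cite{vdG} assumes that the least favourable direction exists and is regular. In model \eqref{eq:intensity} the minimal sufficient statistic has a dimension that grows with the number of events, the efficient score has no known closed form, and the mixing operator has singular values that decay faster than exponentially. We know of no proof of efficiency of the Kiefer--Wolfowitz estimator in a model of this kind.

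Recent work on Hawkes processes addresses other questions. Duverger \& Rousseau \cite{DR} develop semiparametric efficiency for one long stationary trajectory. Jung \& Lee \cite{JL} study identification under a latent common signal and give Whittle estimators in a parametric family. Petrillo \cite{Petrillo} determines when a stationary Hawkes process is a Cox process.

\subsection{Contribution and organisation of the paper}
We obtain the limit theory for every true mixing law $G_0$ on a compact interval of $(0,\infty)$. The estimator of $\theta$ is always $\sqrt n$-consistent (Theorem~\ref{thm:rate}). Our main result is Theorem~\ref{thm:main}: if $G_0$ has infinite support, the profile likelihood behaves like a parametric likelihood with the efficient information. This gives efficiency, a $\bar\chi^2$ limit for the sparsity test, and optimal local power for a single coefficient. The law $G_0$ may be discrete or singular, and its support is unknown. Theorem~\ref{thm:finite} covers the remaining case of finite support. We also prove that frailty destroys neither identifiability nor the non-singularity of the information, so these need not be assumed.

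Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. The proofs are in Sections~\ref{sec:prep} to~\ref{sec:weak}. Their main difficulty is the following. The estimator fits a number of nuisance directions that grows with $n$, and the constraint $G\geq0$ biases the fit. The usual bound on this bias needs a rate for approximating the least favourable direction, and we have none. We show instead that the fitted density is an orthogonal projection of the noise plus an error of bounded norm, on the $\sqrt n$ scale. No rate is then needed.

Two ideas lead there. First, by the additivity that underlies \cite{Lotz}, dividing the likelihood by the frailty amounts to adding one cluster \emph{ahead of the first event}. This operation is bounded and quasi-nilpotent. It forces the singular values of the mixing operator to satisfy
\begin{equation}\label{eq:intro}
s_{j+w}\leq C\,2^{-w}s_j\qquad(j\geq1,\ w\geq0)
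\end{equation}
for \emph{every} weight on the frailty interval. Deducing singular value decay from a low-rank displacement equation is a technique from numerical linear algebra; see Beckermann \& Townsend \cite{BT}. Second, we apply \eqref{eq:intro} to a weight built from the estimator itself: its mean, divided by the mean of its gradient function. This yields an inequality that bounds the error by its own square root.

\section{Model and assumptions}\label{sec:model}

\subsection{Setting and notation}
An event is a triple $z=(t,k,\xi)$, with $t\in[0,T]$, a coordinate $k\in\{1,\dots,K\}$, and a mark $\xi$ drawn independently of the past from a law $F_k$. We write $\mathrm dz$ for the measure $\mathrm dt\,F_k(\mathrm d\xi)$ summed over $k$, and put
\[
\mu(z)=\mu_k(t,\theta),\qquad \varphi(z',z)=\varphi_{k'k}(t'-t,\xi,\theta)\one_{t'>t},\qquad \bar\varphi(z)=\int\varphi(z',z)\dif z'.
\]
We fix the scale of the baseline by $\int\mu\dif z=1$. The frailty lies in $[a_-,a_+]$, with $0<a_-<a_+<\infty$, and $\mathcal G$ is the set of all probability measures on this interval. Given $A=a$, a trajectory $\omega=(z_1,\dots,z_N)$, listed in time order, has density
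\begin{equation}\label{eq:density}
p_{\theta,a}(\omega)=e^{-a}\prod_{j=1}^N\Big(a\mu(z_j)+\sum_{i<j}\varphi(z_j,z_i)\Big)e^{-\bar\varphi(z_j)}
=e^{-a}\sum_{m=0}^N a^m c_m(\omega,\theta).
\end{equation}
The last equality defines the coefficients $c_m\geq0$, which vanish for $m>N$. By the representation of Hawkes \& Oakes \cite{HO}, the trajectory is the superposition of a Poisson$(a)$ number of i.i.d.\ clusters. Each cluster starts with a root drawn from $\mu$. Hence $m!\,c_m$ is the density of the law $Q_m$ of the superposition of $m$ clusters. The observations $\omega_1,\dots,\omega_n$ are i.i.d.\ with density
\[
p_{\theta,G}=\int p_{\theta,a}\,G(\mathrm da)=\sum_m\kappa_m(G)\,c_m,\qquad \kappa_m(G)=\int a^me^{-a}G(\mathrm da).
\]

The true parameter is $(\theta_0,G_0)$, with density $p_0$ and law $P_0$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0)$, and $\|\cdot\|_q$ to $L^q(P_0)$. The empirical measure is $P_n$, and $\Gn=\sqrt n(P_n-P_0)$.

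\subsection{Assumptions}

\begin{assumption}\label{ass:reg}
The set $\Theta\subset\R^d$ is a product of compact intervals and has non-empty interior. The kernels are $\varphi_{kl}=\alpha_{kl}\Phi_{kl}$, where each $\alpha_{kl}\geq0$ is zero or a coordinate of $\theta$. The functions $\mu_k$ and $\Phi_{kl}\geq0$ are $C^3$ in $\theta$. They and their derivatives of order at most three are uniformly bounded, and $\inf\mu_k>0$.
\end{assumption}

\begin{assumption}\label{ass:id}
(i) The map $\theta\mapsto(\mu,\varphi)$, with functions identified when equal a.e., takes its value at $\theta_0$ at no other point, and its differential at $\theta_0$ is injective. (ii) For every $\theta$, at least one shape $\Phi_{kl}$ is not a.e.\ constant in the lag and the mark.
\end{assumption}

Both assumptions are in force throughout. No stability condition is needed.

\begin{remark}
Assumption~\ref{ass:id}(i) is needed even without frailty. As in \cite{Lotz}, it means that a decay parameter attached only to vanishing kernels must be fixed in advance. Part (ii) excludes the linear birth process, which is a mixed Poisson process.
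\end{remark}

\subsection{Likelihood-based inference}
The log-likelihood and the profile log-likelihood are
\[
\Ln(\theta,G)=\sum_{i=1}^n\log p_{\theta,G}(\omega_i),\qquad \Ln(\theta)=\max_{G\in\mathcal G}\Ln(\theta,G).
\]
The Kiefer--Wolfowitz estimator $(\hat\theta_n,\hat G_n)$ is any maximiser over $\Theta\times\mathcal G$. It involves no penalty and no sieve. Let $\theta_1,\dots,\theta_p$ be the adjacency coefficients under test and $\Theta_0=\{\theta\in\Theta:\theta_1=\dots=\theta_p=0\}$. With $\hat\theta_n^0$ a maximiser over $\Theta_0$, the likelihood ratio statistic is
\[
\Lambda_n=2\big(\Ln(\hat\theta_n)-\Ln(\hat\theta^0_n)\big).
\]
The tangent cones of $\Theta$ and $\Theta_0$ at $\theta_0$ are $H$ and $H_0$. Statements about $\hat\theta^0_n$ and $\Lambda_n$ suppose $\theta_0\in\Theta_0$.

Put $L_a=p_{\theta_0,a}/p_0$ and $x_G=p_{\theta_0,G}/p_0-1$. Let $\T$ be the closed linear span of the $x_G$ in $L^2(P_0)$. Split the score $\dot\ell=\partial_\theta\log p_{\theta_0,G_0}$ as
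\[
\dot\ell=\tilde\ell+v,\qquad v\in\T^d,\quad\tilde\ell\perp\T,\qquad\text{and set}\quad\tilde I=P_0\,\tilde\ell\,\tilde\ell^\top.
\]
When $G_0$ has infinite support, $\T$ is the nuisance tangent space (see Section~\ref{sec:proofs}). Then $\tilde\ell$ is the efficient score and $\tilde I$ the efficient information.

\section{Main results}\label{sec:main}

\subsection{Identifiability and rate of convergence}

\begin{proposition}\label{prop:id}
If $p_{\theta,G}=p_0$ a.e., then $(\theta,G)=(\theta_0,G_0)$. The matrix $\tilde I$ is positive definite.
\end{proposition}

\begin{theorem}\label{thm:rate}
For every $\theta_0\in\Theta$ and $G_0\in\mathcal G$, the sequences $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(\hat\theta^0_n-\theta_0)$ are bounded in probability.
\end{theorem}

\subsection{Asymptotics of the likelihood ratio test}
Write $|h|_{\tilde I}^2=h^\top\tilde Ih$ and $X_n=\tilde I^{-1}\Gn\tilde\ell$. The sequence $X_n$ converges in law to $\mathcal N(0,\tilde I^{-1})$.

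\begin{theorem}\label{thm:main}
Let $G_0$ have infinite support. Uniformly over bounded subsets of $H$,
\begin{equation}\label{eq:profile}
\Ln(\theta_0+h/\sqrt n)-\Ln(\theta_0)=h^\top\Gn\tilde\ell-\tfrac12h^\top\tilde Ih+o_\Prob(1).
\end{equation}
Consequently,
\begin{align*}
\sqrt n(\hat\theta_n-\theta_0)&=\argmin_{h\in H}|X_n-h|_{\tilde I}+o_\Prob(1),\\
\Lambda_n&=\min_{h\in H_0}|X_n-h|^2_{\tilde I}-\min_{h\in H}|X_n-h|^2_{\tilde I}+o_\Prob(1).
\end{align*}
Moreover, let $\psi\in L^2(P_0)$, let $\psi_\T$ be its projection on $\T$, and let $u(a)=\int\psi\,p_{\theta_0,a}$. Then
\begin{equation}\label{eq:functional}
\sqrt n\int u\dif(\hat G_n-G_0)=\Gn\psi_\T-\langle\psi_\T,\dot\ell\rangle^\top\sqrt n(\hat\theta_n-\theta_0)+o_\Prob(1).
\end{equation}
\end{theorem}

At an interior $\theta_0$, the estimator $\hat\theta_n$ thus has the efficient influence function $\tilde I^{-1}\tilde\ell$. By \eqref{eq:functional}, the plug-in estimators of smooth functionals of $G$ are efficient as well. By \eqref{eq:profile}, second differences of $\Ln$ around $\hat\theta_n$, with step $n^{-1/2}$, estimate $-\tilde I$ consistently. The limit law of $\Lambda_n$ can therefore be simulated.

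\begin{corollary}\label{cor:chibar}
Let $G_0$ have infinite support, let $\theta_0\in\Theta_0$, and let the untested coordinates of $\theta_0$ be interior. Then $\Lambda_n$ converges in law to the $\bar\chi^2$ mixture of $\chi^2_0,\dots,\chi^2_p$ associated with $\tilde I$. For $p=1$ this law is $\frac12\chi_0^2+\frac12\chi_1^2$, and at any level below $1/2$ the test has the largest possible limiting power against $(\theta_0+h/\sqrt n,G_0)$, $h_1>0$, among tests whose size over $\Theta_0\times\mathcal G$ is asymptotically at most that level.
\end{corollary}

Let $Z$ be the $P_0$-Brownian bridge, that is, the centred Gaussian process on $L^2(P_0)$ with the covariance of $\Gn$.

\begin{theorem}\label{thm:finite}
Let $G_0$ have finite support, and put
\[
\mathbb M(h)=\sup_{\rho\geq0,\ G\in\mathcal G}\Big\{Z(h^\top\dot\ell+\rho x_G)-\tfrac12\|h^\top\dot\ell+\rho x_G\|^2\Big\}.
\]
Then $\mathbb M$ is a.s.\ finite and strongly concave. The sequence $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to its maximiser over $H$, and $\Lambda_n$ converges in law to $2(\max_H\mathbb M-\max_{H_0}\mathbb M)$.
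\end{theorem}

\begin{remark}
The limits in Theorems~\ref{thm:main} and~\ref{thm:finite} are pointwise in $G_0$. We do not claim that the $\bar\chi^2$ calibration is valid at or near a finitely supported law. The proof also requires a scalar frailty, since the argument for \eqref{eq:intro} is one-dimensional.
\end{remark}

\subsection{Comparison to other methods}
Let $\bar a=\E A$. Suppose first that one sums the $n$ Hawkes log-likelihoods and ignores the frailty. If $\varphi=0$, the score for $\alpha_{kl}$ at the best-fitting Poisson model has mean
\[
\bar a^{-1}\operatorname{Var}(A)\iint\partial_{\alpha_{kl}}\varphi(z',z)\mu(z)\dif z\dif z'.
\]
This is positive when $A$ is non-degenerate and $\Phi_{kl}\neq0$. The corresponding likelihood ratio then grows linearly in $n$ under the null.

Now consider the summed process of \cite{Lotz}, with a free baseline scale. Let $g=(\E\,\partial_\theta\lambda-\mathbf c\mu)/\E\lambda$, where $\mathbf c\in\R^d$ is chosen so that $\int g\mu\dif z=0$. After the scale is eliminated, the information of \cite{Lotz} is $I_{\rm agg}=\int gg^\top\E\lambda\dif z$. The martingale integral $\psi=\sum_jg(z_j)-\int g\lambda\dif z$ does not involve $A$. It is centred for every value of $A$, so $\psi\perp\T$. The covariance formula for martingale integrals gives $P_0\psi\psi^\top=P_0\psi\dot\ell^\top=I_{\rm agg}$. Hence
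\[
\tilde I-I_{\rm agg}=P_0(\tilde\ell-\psi)(\tilde\ell-\psi)^\top\succeq0 .
\]
The loss from summing can be total. Take $K=1$, $\mu\propto e^{\gamma t}$ and $\varphi=\alpha\beta e^{-\beta t}$ with $\beta$ fixed. At $\alpha=0$, $\gamma=-\beta$, the function $\E\,\partial_\alpha\lambda$ lies in the span of $\mu$ and $\partial_\gamma\mu$. So $I_{\rm agg}$ is singular there, whereas $\tilde I$ is not.

\section{Preparation for the proofs}\label{sec:prep}

The positive constants $c,C$ may change from line to line and never depend on $n$ or $G$. We write $\Delta_m=\kappa_m(G)-\kappa_m(G_0)$ and $l_m=c_m(\cdot,\theta_0)/p_0$. Thus
\begin{equation}\label{eq:lm}
L_a=e^{-a}\sum_ma^ml_m,\qquad x_G=\sum_m\Delta_ml_m,\qquad 0\leq l_m\leq C^{1+m},\qquad\|l_m\|^2\leq\frac{C^{1+m}}{m!}.
\end{equation}
The two bounds follow from $l_m\leq1/\kappa_m(G_0)$ and $\int c_m=1/m!$. In particular, $a\mapsto L_a$ is an entire function with values in $L^2(P_0)$. We always use the version $Z(L_a)=e^{-a}\sum_ma^mZ(l_m)$, extended linearly to integrals in $a$. Then $Z^*=\sup_G|Z(x_G)|$ has all its moments finite.

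\begin{lemma}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(i)] Uniformly in $(\theta,G)$, $P_{\theta,G}(N>m)\leq Ce^{-cm}$ and $\int N^2\dif Q_m\leq Cm^2$.
\item[(ii)] For $1\leq j\leq3$, $|\partial^j_\theta c_m|\leq CN^{2j}(c_m+\dots+c_{m+j})$. Hence $\sum_m\kappa_m(G)|\partial_\theta^jc_m|\leq CN^{2j}p_{\theta,G}$ and $|\partial_\theta^j\log p_{\theta,G}|\leq CN^{2j}$.
\item[(iii)] $|\Delta_m|\leq C^{1+m^2}\|x_G\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After $j$ events the total intensity is at most $C(1+j)$. A trajectory and a cluster are therefore both dominated by a Yule process, whose size at time $T$ is geometric.

(ii) Let $f$ be one of the $N$ factors in \eqref{eq:density}. It is affine in $a$, with non-negative coefficients and slope at least $c$. Coefficient by coefficient in $a$, its $\theta$-derivatives are bounded by $C(1+N/a)f$. Leibniz's rule gives the first bound. The others follow from $\kappa_m\leq\kappa_{m+1}/a_-$.

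(iii) We have $P_{\theta_0,G}(N=j)=\sum_{m\leq j}\kappa_m(G)Q_m(N=j)/m!$ and $Q_j(N=j)=Q_1(N=1)^j\geq e^{-Cj}$. Therefore
\[
|\Delta_j|/j!\leq e^{Cj}\Big(\|x_G\|_1+\sum_{m<j}|\Delta_m|/m!\Big),
\]
and induction concludes.
\end{proof}

By (i) and (ii), we may differentiate $\int p_{\theta,G}=1$ twice under the integral, including at the boundary of $\Theta$. The next lemma is where the additivity of Hawkes processes is used.

\begin{lemma}[Adding clusters ahead of the first event]\label{lem:shift}
For each $w\geq1$ there is a linear operator $U_w$ on $L^2(P_0)$ such that
\[
U_wl_m=l_{m+w}\quad(m\geq0),\qquad\|U_w\|\leq(a_-^w\,w!)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Define a sub-Markov kernel $\mathsf K_w$ on trajectories as follows. Given $\omega$, draw $w$ independent clusters, with root times $\tau_1,\dots,\tau_w$. If $\tau_1<\dots<\tau_w$ and $\omega$ has no event before $\tau_w$, return the superposition of $\omega$ and these clusters. Otherwise return nothing. The total mass of $\mathsf K_w(\omega,\cdot)$ is at most $1/w!$.

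Let $\omega$ be a superposition of $m$ clusters. Its first event is its earliest root. So the construction succeeds exactly when the new roots are, in the prescribed order, the $w$ earliest of the $m+w$ roots. The root times are a.s.\ distinct. By exchangeability, this event has probability $m!/(m+w)!$ and is independent of the superposition. Thus
\[
\frac{Q_m}{m!}\,\mathsf K_w=\frac{Q_{m+w}}{(m+w)!},\qquad
P_0\mathsf K_w=\sum_m\kappa_m(G_0)\frac{Q_{m+w}}{(m+w)!}\leq a_-^{-w}P_0.
\]
By Cauchy--Schwarz, $\|\mathsf K_w\psi\|^2\leq P_0\mathsf K_w(\psi^2)/w!\leq\|\psi\|^2/(a_-^ww!)$. The first identity reads $\langle l_m,\mathsf K_w\psi\rangle=\langle l_{m+w},\psi\rangle$. Take $U_w$ to be the adjoint of $\mathsf K_w$.
\end{proof}

\begin{corollary}\label{cor:sv}
Let $\sigma$ be any finite measure on $[a_-,a_+]$. Let $s_1\geq s_2\geq\cdots$ be the singular values of the operator $\mathsf A\chi=\int\chi(a)L_a\,\sigma(\mathrm da)$, acting on $\{\chi\in L^2(\sigma):\int\chi\dif\sigma=0\}$. Then \eqref{eq:intro} holds, with a constant that depends only on $a_-$ and $a_+$.
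\end{corollary}

\begin{proof}
Let $\bar{\mathsf A}$ be the same operator on all of $L^2(\sigma)$, with singular values $\bar s_j$. Let $\mathsf D$ be multiplication by $a$. By Lemma~\ref{lem:shift},
\[
L_a-a^wU_wL_a=e^{-a}\sum_{m<w}a^ml_m .
\]
So $\bar{\mathsf A}-U_w\bar{\mathsf A}\mathsf D^w$ has rank at most $w$, and $\bar s_{j+w}\leq a_+^w(a_-^ww!)^{-1/2}\bar s_j$. Restriction to a hyperplane gives $\bar s_{j+1}\leq s_j\leq\bar s_j$, and the claim follows.
\end{proof}

The same operators give uniform integrability of the ratios $x_G$. Let $d_H(p,q)^2=\int(\sqrt p-\sqrt q)^2$ and $\dot\ell_G=\partial_\theta\log p_{\theta_0,G}$. For small $\varepsilon$, set
\[
w(\varepsilon)=\lfloor(\log1/\varepsilon)^{1/3}\rfloor,\qquad\delta(\varepsilon)=e^{-w(\varepsilon)/4}.
\]
Part (ii) below is an analogue of a comparison for Gaussian mixtures by Jia, Polyanskiy \& Wu \cite{JPW}.

\begin{lemma}\label{lem:ui}
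There is $\varepsilon_0>0$ such that the following hold for $\varepsilon\leq\varepsilon_0$ and $\delta=\delta(\varepsilon)$.
\begin{itemize}
\item[(i)] If $\|x_G\|_1\leq\varepsilon$, then $\|x_G\one_{|x_G|>12\delta}\|\leq2\delta\|x_G\|$.
\item[(ii)] For every $G$, $\|x_G\|\leq C\,d_H(p_{\theta_0,G},p_0)$.
\item[(iii)] If $\|x_G\|\leq\varepsilon$, then $\int|\partial_\theta p_{\theta_0,G}-\partial_\theta p_{\theta_0,G_0}|\leq C\delta$ and $\|\dot\ell_G-\dot\ell\|\leq C\delta^{1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $x=x_G$, $w=w(\varepsilon)$ and $J=\lceil2wa_+/a_-\rceil$. Define
\[
\phi(a)=\Prob\big(\mathrm{Bin}(J,a_-/a)\geq w\big)=\sum_{i=w}^Jb_ia^{-i}.
\]
Chernoff's bound gives $0\leq1-\phi\leq\delta$ on $[a_-,a_+]$. Expanding the binomial probabilities gives $\sum_i|b_i|\leq C^w$. Put $L_a^{(j)}=e^{-a}\sum_{m\geq j}a^ml_m$. Since $a^{-i}L_a^{(J)}=U_iL_a^{(J-i)}$, we have
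\[
x=\sum_ib_iU_ix+\int(1-\phi)L_a^{(J)}\dif(G-G_0)+\sum_{m<J}\Delta_ml_m-\sum_ib_i\sum_{m<J-i}\Delta_ml_{m+i}.
\]
Call the first term $x'$. For $\varepsilon_0$ small, $\|x'\|\leq C^w(w!)^{-1/2}\|x\|\leq\delta\|x\|$. The second term is bounded pointwise by $\delta(2+x)$. By \eqref{eq:lm} and Lemma~\ref{lem:basic}(iii), the last two are together bounded pointwise by $C^{w^2}\varepsilon\leq\delta$. Hence $|x-x'|\leq\delta(3+|x|)$. If $\delta\leq1/4$, this gives $|x|\leq2|x'|$ on $\{|x|>12\delta\}$, which proves (i).

(ii) Recall that $\|x\|_1\leq2d_H$. If $d_H\leq\varepsilon_0/2$, then (i) gives $\|x\|\leq2\|x\one_{|x|\leq3}\|\leq6\|\sqrt{1+x}-1\|=6d_H$. Otherwise use $\sup_G\|x_G\|<\infty$.

(iii) By Lemma~\ref{lem:basic}, the integral is at most
\[
C\sum_m|\Delta_m|(1+m)^2/m!\leq C^{w^2}\varepsilon+C^w/w!\leq C\delta,
\]
where we split the sum at $m=w$. Next, $p_0(\dot\ell_G-\dot\ell)=\partial_\theta p_{\theta_0,G}-\partial_\theta p_{\theta_0,G_0}-\dot\ell_Gx\,p_0$. Therefore $\|\dot\ell_G-\dot\ell\|_1\leq C\delta$. Interpolation with $\|\dot\ell_G-\dot\ell\|_4\leq C$ concludes.
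\end{proof}

\section{Proof of identifiability and of a preliminary rate}\label{sec:id}

\subsection{Proof of Proposition~\ref{prop:id}}
We use only trajectories with at most three events to identify $\theta$. Put
\[
\bar\mu=\kappa_1\mu,\qquad\tau_m=\kappa_m/\kappa_1^m,\qquad r(z',z)=\varphi(z',z)/\bar\mu(z').
\]
For ordered events write $r_{ji}=r(z_j,z_i)$ and $\varrho_{ji}=\tau_2+r_{ji}$. Expanding \eqref{eq:density}, we find for $p=p_{\theta,G}$
\begin{gather}
p(z)=\bar\mu(z)\exp\Big(-\int r(z',z)\bar\mu(z')\dif z'\Big),\qquad\frac{p(z_1,z_2)}{p(z_1)p(z_2)}=\varrho_{21},\label{eq:one}\\
\frac{p(z_1,z_2,z_3)}{p(z_1)p(z_2)p(z_3)}-\varrho_{21}(\varrho_{31}+\varrho_{32})=\tau_3-\tau_2^2-\tau_2\varrho_{21}.\label{eq:three}
\end{gather}
So $p$ determines $\varrho$. If $\varrho$ is not constant, \eqref{eq:three} determines $\tau_2$, and hence $r$. If $\varrho$ is constant, so is $r$, and $\varphi_{kl}(u,\xi)=r\bar\mu_k(t)$ for a.e.\ $u<t$. A non-zero $r$ would make every kernel a non-zero constant, against Assumption~\ref{ass:id}(ii). Thus $r=0$, and $p$ determines $r$ in both cases.

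The first equation in \eqref{eq:one} is a backward Volterra equation for $\bar\mu$. By Gronwall's lemma it has at most one bounded solution. This determines $\kappa_1=\int\bar\mu$, then $\mu$ and $\varphi$, so $\theta=\theta_0$. Lemma~\ref{lem:basic}(iii) now shows that $e^{-a}G$ and $e^{-a}G_0$ have the same moments. Hence $G=G_0$.

Suppose next that $u^\top\dot\ell\in\T$ for some $u\in\R^d$. On $\{N\leq3\}$, every element of $\T$ is a combination of $l_0,\dots,l_3$. There is thus a direction $\dot\kappa$ such that the derivative of $\sum_m\kappa_mc_m(\cdot,\theta)$ along $(u,\dot\kappa)$ vanishes on $\{N\leq3\}$. Denote such derivatives by dots. The identities \eqref{eq:one} and \eqref{eq:three} are algebraic in $\kappa$, so we may differentiate them. This shows that $\dot r=-\dot\tau_2$ and that $\dot\tau_2\varrho$ is constant.

If $\varrho$ is not constant, then $\dot r=0$. If it is constant, then $\varphi=0$ and $\dot\varphi=\dot r\bar\mu$. A non-zero $\dot r$ would make every $\dot\varphi_{kl}$ a non-zero constant. This is impossible, because $\dot\varphi_{kl}=\dot\alpha_{kl}\Phi_{kl}$ for the non-constant shape. So $\dot r=0$ in both cases. The linearised Volterra equation gives $\dot{\bar\mu}=0$, whence $\dot\mu=0$ and $\dot\varphi=0$. Assumption~\ref{ass:id}(i) gives $u=0$. \qed

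\subsection{A preliminary rate}
Choose $M=\lceil C\log n\rceil$ so that $P_{\theta,G}(N>M)\leq n^{-4}$ for all $(\theta,G)$. With probability tending to one, no trajectory has more than $M$ events, and we work on that event.

Partition $\Theta\times\mathcal G$ into cells on which $\theta$ and $\log\kappa_0,\dots,\log\kappa_M$ vary by at most $n^{-3}$. At most $\exp(C\log^2n)$ cells are needed. By Lemma~\ref{lem:basic}(ii), on $\{N\leq M\}$ and for large $n$, the function $\log p_{\theta,G}$ and its first two $\theta$-derivatives vary by at most $n^{-2}$ within a cell. Each cell has Hellinger diameter $O(n^{-2})$.

\begin{lemma}\label{lem:rate}
With probability tending to one, for all $(\theta,G)$,
\[
\Ln(\theta,G)-\Ln(\theta_0,G_0)\leq-cn\big(|\theta-\theta_0|^2+\|x_G\|^2\big)+C\log^2n.
\]
\end{lemma}

\begin{proof}
Write $d_H=d_H(p_{\theta,G},p_0)$. The square root of the likelihood ratio has mean at most $e^{-nd_H^2/2}$. Markov's inequality and a union bound over the cells give the upper bound $-nd_H^2+C\log^2n$.

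The Fisher information for $\theta$ is bounded, so Lemma~\ref{lem:ui}(ii) gives $\|x_G\|\leq C(d_H+|\theta-\theta_0|)$. It remains to show $|\theta-\theta_0|\leq Cd_H$. If this fails, there is a sequence $(\theta_j,G_j)$ with $d_H=o(\eta_j)$, where $\eta_j=|\theta_j-\theta_0|$. Compactness and Proposition~\ref{prop:id} give $\eta_j\to0$. We may assume $(\theta_j-\theta_0)/\eta_j\to u$, with $|u|=1$. The sequence $x_{G_j}/\eta_j$ is bounded in $L^2(P_0)$. By Taylor's formula and Lemma~\ref{lem:ui}(iii), it converges to $-u^\top\dot\ell$ in $L^1(P_0)$. It therefore converges weakly in $L^2(P_0)$, and $u^\top\dot\ell\in\T$. This contradicts Proposition~\ref{prop:id}.
\end{proof}

\section{Proof of the weak convergence of the likelihood ratio}\label{sec:weak}

\subsection{Reduction to a Gaussian problem}
Let $\mathcal K_n=\{\sqrt n\,x_G:G\in\mathcal G\}$. These sets are compact and convex, contain $0$, and increase with $n$. Define
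\[
\mathbb M_n(h,y)=Z(h^\top\dot\ell+y)-\tfrac12\|h^\top\dot\ell+y\|^2,\qquad\mathbb M_n(h)=\max_{y\in\mathcal K_n}\mathbb M_n(h,y).
\]
Call a sequence \emph{negligible} if it is $o_\Prob((\log n)^{-q})$ for every $q$. The sequence $\delta_n=\delta(n^{-1/2}\log^3n)$ and its positive powers are negligible.

We use Yurinskii's coupling \cite[Chapter 10]{Pollard}. Let $S$ be a sum of independent centred vectors in $\R^D$ whose third absolute moments sum to $\beta$, and let $\eta>0$. Then $S$ can be coupled with a centred Gaussian vector $S'$ of the same covariance so that $\Prob(|S-S'|>3\eta)\leq CB(1+|\log B|/D)$, where $B=\beta D\eta^{-3}$.

\begin{proposition}\label{prop:gauss}
For each $n$, the process $Z$ can be coupled with the data so that the following hold.
\begin{itemize}
\item[(i)] $\Gn\psi=Z(\psi)+o_\Prob(1)$ for every fixed $\psi\in\T$ and for the coordinates of $\dot\ell$.
\item[(ii)] Uniformly over $|h|\leq\log^2n$ with $\theta_0+h/\sqrt n\in\Theta$, and over $y=\sqrt n\,x_G$ with $\|y\|\leq\log^3n$,
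\[
\Ln(\theta_0+h/\sqrt n,G)-\Ln(\theta_0,G_0)=\mathbb M_n(h,y)+o_\Prob(1).
\]
\item[(iii)] Uniformly over the same $h$, $\Ln(\theta_0+h/\sqrt n)-\Ln(\theta_0,G_0)=\mathbb M_n(h)+o_\Prob(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Finite dimension.} For $y=\sqrt n\,x_G$, put $y^\circ=\sqrt n\sum_{m\leq M}\Delta_ml_m$. Then $y=y^\circ$ at every observation. By \eqref{eq:lm}, the suprema over $G$ of $\|y-y^\circ\|$ and $|Z(y-y^\circ)|$ are negligible.

Let $\mathcal Y=\{y\in\mathcal K_n:\|y\|\leq\log^3n\}$. Choose $y_1,\dots,y_D\in\mathcal Y$, with $D\leq M+1$, such that $y_1^\circ,\dots,y_D^\circ$ is a basis of maximal volume for the span of $\{y^\circ:y\in\mathcal Y\}$. By Cramer's rule, each such $y^\circ$ is a combination of the $y_j^\circ$ with coefficients in $[-1,1]$. A negligible error that is uniform over the $y_j$ and their pairwise products is therefore negligible uniformly over $\mathcal Y$.

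\emph{The expansion in $G$.} Put $\bar y_j=y_j\one\{|y_j|\leq\sqrt{n\delta_n}\}$. By Lemma~\ref{lem:ui}(i), $\|y_j-\bar y_j\|\leq2\delta_n\log^3n$. The probability that $y_j\neq\bar y_j$ at some observation is then at most $4\delta_n\log^6n$. Also, $P_n(\bar y_j\bar y_{j'})$ has variance at most $\delta_n\log^6n$. It follows that $\max_i|x_G(\omega_i)|$ and $P_ny^2-\|y\|^2$ are negligible, uniformly over $\mathcal Y$. Expanding the logarithm and using $P_0y=0$, we obtain, up to a negligible error,
\begin{equation}\label{eq:Gpart}
\Ln(\theta_0,G)-\Ln(\theta_0,G_0)=\Gn y-\tfrac12\|y\|^2.
\end{equation}

\emph{The expansion in $\theta$.} By Lemma~\ref{lem:ui}(iii), $\|\dot\ell_G-\dot\ell\|\leq C\delta_n^{1/3}$ on $\mathcal Y$. Let $\ddot\ell_G$ be the Hessian of $\log p_{\theta,G}$ at $\theta_0$. On $\{N\leq M\}$, both $\dot\ell_G$ and $\ddot\ell_G$ are bounded by $CM^4$. Bernstein's inequality and a union bound over the cells show that $\Gn(\dot\ell_G-\dot\ell)$ and $(P_n-P_0)\ddot\ell_G$ are negligible, uniformly over $\mathcal Y$. The two score identities under $P_{\theta_0,G}$ give
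\[
\sqrt n\,P_0\dot\ell_G=-\langle\dot\ell_G,y\rangle,\qquad P_0\ddot\ell_G=-P_0\dot\ell_G\dot\ell_G^\top+O(\|x_G\|).
\]
The third-order Taylor remainder is $O(M^6|h|^3/\sqrt n)$. Hence, up to a negligible error,
\begin{equation}\label{eq:thetapart}
\Ln(\theta_0+h/\sqrt n,G)-\Ln(\theta_0,G)=\Gn(h^\top\dot\ell)-\langle h^\top\dot\ell,y\rangle-\tfrac12\|h^\top\dot\ell\|^2.
\end{equation}

\emph{Coupling.} Apply Yurinskii's coupling to $\Gn(\dot\ell,\bar y_1,\dots,\bar y_D)$. Here $\beta$ is at most $n^{-1/2}+\sqrt{\delta_n}$ times a power of $\log n$, so the coupling error is negligible. Extend the Gaussian vector to a version of $Z$. The variables $\Gn(y_j-\bar y_j)$ and $Z(y_j-\bar y_j)$ have negligible variances. So $\Gn\dot\ell-Z(\dot\ell)$ and $\sup_{\mathcal Y}|\Gn y-Z(y)|$ are negligible. With \eqref{eq:Gpart} and \eqref{eq:thetapart}, this proves (ii). Any fixed $x_G$ belongs to $\mathcal Y$ for large $n$, and (i) follows by linearity and $L^2$ approximation.

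For (iii), it suffices to check that both maxima over $y$ are attained in $\mathcal Y$ with probability tending to one. At $y=0$, both objectives are at least $-C\log^4n$. Outside $\mathcal Y$, the log-likelihood ratio is at most $-c\log^6n$ by Lemma~\ref{lem:rate}. The same holds for $\mathbb M_n(h,y)$, because $|Z(y)|\leq O_\Prob(\sqrt M)\|y\|+o_\Prob(1)$ uniformly on $\mathcal K_n$ by the first step.
\end{proof}

\subsection{The constrained fit is a projection up to a bounded error}
Let $\hat y=\sqrt n\,x_{\hat G}$ maximise $Z(y)-\frac12\|y\|^2$ over $\mathcal K_n$. It is unique by strict concavity, and it determines $\hat G$ by Lemma~\ref{lem:basic}(iii). Define the residual and its value at the fit by
\[
R(\psi)=Z(\psi)-\langle\hat y,\psi\rangle,\qquad W=R(\hat y).
\]
Note that $R(1)=0$. The first-order condition is
\begin{equation}\label{eq:kkt}
R(y)\leq W\qquad\text{for all }y\in\mathcal K_n.
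\end{equation}
Taking $y=0$ gives $W\geq0$, and hence $\|\hat y\|^2+W=Z(\hat y)\leq\sqrt n\,Z^*$.

The next proposition is the core of the paper.

\begin{proposition}\label{prop:core}
For each $n$ there are non-random orthonormal vectors $u_1,\dots,u_{j_0}\in\T$ such that
\[
\E W+\E\Big\|\hat y-\sum_{j\leq j_0}Z(u_j)u_j\Big\|^2\leq C,
\]
where $C$ depends only on $a_-$ and $a_+$. In particular, $\E R(\psi)^2\leq C\|\psi\|^2$ for all $\psi\in\T$.
\end{proposition}

\begin{proof}
\emph{Choice of the weight.} By \eqref{eq:kkt} with $y=\sqrt n(L_a-1)$, the gradient function
\[
f(a)=W-\sqrt n\,R(L_a)
\]
is non-negative on $[a_-,a_+]$. Define
\[
\bar f=1+\E f,\qquad\nu=\E\hat G+G_0+\frac{\mathrm da}{\int\bar f\dif a},\qquad\sigma=\frac\nu{\bar f},\qquad B=\int\bar f\dif\nu.
\]
Let $\mathsf A$ be the operator of Corollary~\ref{cor:sv} for this $\sigma$. It is compact and its range lies in $\T$. The range is dense in $\T$: if $\psi$ is orthogonal to it, then $\langle\psi,L_a\rangle$ is constant on $[a_-,a_+]$, so $\psi\perp\T$. There are thus an orthonormal basis $(u_j)$ of $\T$ and orthonormal functions $\chi_j\in L^2(\sigma)$, of zero mean, such that
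\[
\mathsf A\chi_j=s_ju_j,\qquad\langle u_j,L_a\rangle=s_j\chi_j(a)+\text{constant}.
\]

\emph{Two bounds on the coordinates.} Write $Z_j=Z(u_j)$, $R_j=R(u_j)$ and $\hat y_j=\langle\hat y,u_j\rangle$. Then $Z_j=R_j+\hat y_j$ is standard normal, and
\[
R_j=-\frac1{\sqrt n\,s_j}\int\chi_jf\dif\sigma,\qquad\hat y_j=\sqrt n\,s_j\int\chi_j\dif(\hat G-G_0).
\]
By Cauchy--Schwarz, $\int|\chi_j|\bar f\dif\sigma=\int|\chi_j|\dif\nu\leq\sqrt B$. Since $f$ and $\hat G$ are non-negative, taking expectations gives
\[
\E|R_j|\leq\frac{\sqrt B}{\sqrt n\,s_j},\qquad\E|\hat y_j|\leq\sqrt n\,s_j\sqrt B.
\]
Let $j_0$ be the number of indices with $\sqrt n\,s_j\geq1$. Put $\zeta_j=R_j$ for $j\leq j_0$, and $\zeta_j=\hat y_j$ for $j>j_0$. Corollary~\ref{cor:sv} yields
\begin{equation}\label{eq:zeta}
\E|\zeta_j|\leq C\,2^{-|j-j_0|}\sqrt B.
\end{equation}
The quantity to be bounded is $V=\E W+\E\sum_j\zeta_j^2$, which is finite.

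\emph{Closing the inequality.} By \eqref{eq:lm} and dominated convergence, the partial sums of $\sum_jZ_j\langle u_j,x_G\rangle$ converge to $Z(x_G)$ in mean, uniformly in $G$. Hence
\[
W=\sum_jR_j\hat y_j=\sum_j\zeta_j(Z_j-\zeta_j),\qquad\text{so that}\qquad V=\E\sum_j\zeta_jZ_j.
\]
Split each term according to whether $|Z_j|$ exceeds $k_j=1+|j-j_0|$. By \eqref{eq:zeta} and Cauchy--Schwarz,
\begin{equation}\label{eq:V}
V\leq\sum_jk_j\E|\zeta_j|+\sqrt V\Big(\sum_j\E Z_j^2\one_{|Z_j|>k_j}\Big)^{1/2}\leq C\sqrt B+C\sqrt V.
\end{equation}
We now bound $B$ in terms of $V$. Since $Z$ is centred, $\E f(a)=\E W+\sqrt n\langle\E\hat y,L_a\rangle$. Its integral against $G_0$ is $\E W$. Its integral against $\E\hat G$ is $\E W+\|\E\hat y\|^2$. Moreover $\E\hat y_j=\pm\E\zeta_j$ for every $j$. Therefore
\[
B=3+2\E W+\|\E\hat y\|^2\leq3+2V.
\]
Together with \eqref{eq:V}, this gives $V\leq C$.

Finally, $R(\psi)$ is the value of $Z$ at the projection of $\psi$ on the closed span of $(u_j)_{j>j_0}$, minus $\langle\hat y-\sum_{j\leq j_0}Z_ju_j,\psi\rangle$. This gives the last assertion.
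\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}
For $\psi\in\T$, let $S_n(\psi)=\max_{y\in\mathcal K_n}\{Z(\psi+y)-\frac12\|\psi+y\|^2\}$. Since $\tilde\ell\perp\T$,
\begin{equation}\label{eq:split}
\mathbb M_n(h)=h^\top Z(\tilde\ell)-\tfrac12h^\top\tilde Ih+S_n(h^\top v).
\end{equation}
The function $h\mapsto S_n(h^\top v)$ is concave, as a partial maximum of a jointly concave function. Expanding around $\hat y$, we have
\begin{equation}\label{eq:expand}
Z(\psi+y)-\tfrac12\|\psi+y\|^2=S_n(0)+R(\psi)+\big(R(y)-W\big)-\tfrac12\|\psi+y-\hat y\|^2.
\end{equation}
By \eqref{eq:kkt}, it follows that
\begin{equation}\label{eq:upper}
S_n(h^\top v)-S_n(0)\leq h^\top R(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:rate}, both estimators have $|h|\leq\log^2n$ with probability tending to one. Proposition~\ref{prop:core} gives $R(v)=O_\Prob(1)$. On that range of $h$, Proposition~\ref{prop:gauss}, \eqref{eq:split} and \eqref{eq:upper} give
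\[
\Ln(\theta_0+h/\sqrt n)-\Ln(\theta_0)\leq O_\Prob(1)|h|-\tfrac12h^\top\tilde Ih+o_\Prob(1).
\]
The left side is non-negative at either estimator, and $\tilde I$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cone $\mathcal C=\{\rho x_G:\rho\geq0,\ G\in\mathcal G\}$ contains the linear space of nuisance scores $\int\chi L_a\dif G_0$, where $\chi$ is bounded and $\int\chi\dif G_0=0$. If $\psi$ is orthogonal to that space, the entire function $\langle\psi,L_a\rangle$ is constant on the support of $G_0$. This support is infinite and compact, so the function is constant everywhere and $\psi\perp\T$. Thus the nuisance scores, and with them $\mathcal C$, are dense in $\T$.

By \eqref{eq:kkt}, $R(\rho x_G)\leq\rho W/\sqrt n$, which tends to zero in mean. The bound $\E R(\psi)^2\leq C\|\psi\|^2$ of Proposition~\ref{prop:core} extends this by density: $\E R(\psi)_+\to0$ for every $\psi\in\T$. Applying this to $\pm\psi$ gives
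\begin{equation}\label{eq:nobias}
R(\psi)=o_\Prob(1)\qquad\text{for every }\psi\in\T.
\end{equation}
In particular the right side of \eqref{eq:upper} is $o_\Prob(1)$.

For the matching lower bound we mix the fit with a fixed law, a device also used in \cite{vdG}. Fix $\psi\in\T$ and $\varepsilon>0$, and choose $\rho x_G$ with $\|\psi+\rho x_G\|\leq\varepsilon$. For large $n$, the point $y=(1-\rho/\sqrt n)\hat y+\rho x_G$ lies in $\mathcal K_n$. By \eqref{eq:expand},
\[
S_n(\psi)-S_n(0)\geq R(\psi+\rho x_G)-\frac{\rho W}{\sqrt n}-\frac12\Big(\varepsilon+\frac{\rho\|\hat y\|}{\sqrt n}\Big)^2=-\frac{\varepsilon^2}2+o_\Prob(1).
\]
Hence $S_n(h^\top v)-S_n(0)\to0$ in probability for each $h\in\R^d$. Pointwise convergence in probability of concave functions is uniform on compact sets \cite[Theorem II.1]{AG}. Now \eqref{eq:profile} follows from \eqref{eq:split} and Proposition~\ref{prop:gauss}. Near $\theta_0$, the sets $\Theta$ and $\Theta_0$ coincide with $\theta_0+H$ and $\theta_0+H_0$. So \eqref{eq:profile} and Theorem~\ref{thm:rate} give the statements on $\hat\theta_n$ and $\Lambda_n$.

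Finally, let $\hat h=\sqrt n(\hat\theta_n-\theta_0)$ and $y^*=\sqrt n\,x_{\hat G_n}$. By Lemma~\ref{lem:rate} and Proposition~\ref{prop:gauss}, $\mathbb M_n(\hat h,y^*)=\mathbb M_n(\hat h)+o_\Prob(1)$. Thus the left side of \eqref{eq:expand}, at $\psi=\hat h^\top v$ and $y=y^*$, equals $S_n(0)+o_\Prob(1)$. With \eqref{eq:kkt} and \eqref{eq:nobias}, this forces $\|y^*+\hat h^\top v-\hat y\|=o_\Prob(1)$. The left side of \eqref{eq:functional} is $\langle\psi_\T,y^*\rangle$. Since $\langle\psi_\T,\hat y\rangle=Z(\psi_\T)-R(\psi_\T)=\Gn\psi_\T+o_\Prob(1)$, the formula follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chibar}]
Here $H=[0,\infty)^p\times\R^{d-p}$ and $H_0=\{0\}^p\times\R^{d-p}$. The limit in Theorem~\ref{thm:main} is therefore a $\bar\chi^2$ law \cite{Shapiro}.

Let $p=1$ and $\varsigma^2=(\tilde I^{-1})_{11}$. Then $\Lambda_n=(X_{n,1}/\varsigma)_+^2+o_\Prob(1)$. Equations \eqref{eq:Gpart} and \eqref{eq:thetapart} give local asymptotic normality. By Le Cam's third lemma, the limiting power is $\Prob(\mathcal N(h_1/\varsigma,1)>q)$, where $q$ is the upper normal quantile at the given level.

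Compare the alternative with the null point $(\theta_0+h'/\sqrt n,(1+\chi/\sqrt n)G_0)$, where $h'\in H_0$ and $\chi$ is bounded and centred. The Neyman--Pearson lemma bounds the limiting power of any test of that level by the same expression, with $h_1/\varsigma$ replaced by $\|(h-h')^\top\dot\ell-\int\chi L_a\dif G_0\|$. The infimum of this norm over $(h',\chi)$ is $h_1/\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We first bound $Z$ on the normalised ratios; Gassiat \& van Handel \cite{GvH} give related bounds for location mixtures. Let $\varpi(a)=\prod_i(a-a_i)^2$, where the $a_i$ are the atoms of $G_0$. Hermite interpolation at these atoms writes $e^aL_a$ as a polynomial with values in a fixed finite-dimensional space $E$, plus $\varpi(a)r(a)$, where $r$ is entire with values in $L^2(P_0)$. Hence
\[
x_G=\phi_G+\int\varpi(a)e^{-a}r(a)\,G(\mathrm da),\qquad\phi_G\in E.
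\]
By Lemma~\ref{lem:basic}(iii), $\int\varpi e^{-a}\dif G=\int\varpi e^{-a}\dif(G-G_0)\leq C\|x_G\|$. It follows that $\|\phi_G\|\leq C\|x_G\|$. Since $\sup_a|Z(r(a))|$ is a.s.\ finite, so is $\sup_{G\neq G_0}|Z(x_G)|/\|x_G\|$. Thus $\mathbb M$ is finite.

For a fixed version of $Z$, the concave functions $\mathbb M_n$ increase to $\mathbb M$, and so converge locally uniformly. By \eqref{eq:split}, $\mathbb M$ is strongly concave. Proposition~\ref{prop:gauss} now shows that the local profile likelihood converges in law to $\mathbb M$, uniformly on bounded subsets of $H$. Theorem~\ref{thm:rate} and the continuous mapping theorem complete the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10 (1982), 1100--1120.
\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1227--1248.
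\bibitem{ChenHall} F. Chen and P. Hall. Inference for a nonstationary self-exciting point process with an application in ultra-high frequency financial data modeling. \emph{J. Appl. Probab.} 50 (2013), 1006--1024.
\bibitem{DR} M. Duverger and J. Rousseau. The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655, 2026.
\bibitem{GvH} E. Gassiat and R. van Handel. The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.} 366 (2014), 1047--1072.
\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11 (1974), 493--503.
\bibitem{HS} J. Heckman and B. Singer. A method for minimizing the impact of distributional assumptions in econometric models for duration data. \emph{Econometrica} 52 (1984), 271--320.
\bibitem{JPW} Z. Jia, Y. Polyanskiy and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. \emph{Conference on Learning Theory}, 2023.
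\bibitem{JL} J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem{KW} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27 (1956), 887--906.
\bibitem{LT} D. Lambert and L. Tierney. Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. \emph{Ann. Statist.} 12 (1984), 1388--1399.
\bibitem{Lotz} A. Lotz. A sparsity test for multivariate Hawkes processes. arXiv:2405.08640, 2024.
\bibitem{MvdV00} S. A. Murphy and A. W. van der Vaart. On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95 (2000), 449--465.
\bibitem{MvdV01} S. A. Murphy and A. W. van der Vaart. Semiparametric mixtures in case-control studies. \emph{J. Multivariate Anal.} 79 (2001), 1--32.
\bibitem{Petrillo} G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.
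\bibitem{Pollard} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem{Shapiro} A. Shapiro. Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika} 72 (1985), 133--144.
\bibitem{vdG} S. van de Geer. Asymptotic normality in mixture models. \emph{ESAIM Probab. Statist.} 1 (1997), 17--33.
\bibitem{vdV96} A. W. van der Vaart. Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Ann. Statist.} 24 (1996), 862--878.
\end{thebibliography}

\end{document}
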